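# THE PRICE OF RANDOM INITIALIZATION: RANDOM AND TRAINED NEURAL NETWORKS SEPARATE IN $L^p$ FOR $p<2$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We compare random neural networks, whose hidden weights and biases are drawn i.i.d. and then frozen, with fully trained networks of the same width. The error is measured in a Sobolev space $W^{k,p}$ over $\mathbb R^m$ with polynomially decaying weight, the activation function is smooth, and the target is a fixed non-zero Schwartz function. For $p<2$ and $m\ge3$, every initialization whose directions have a bounded density loses a power of the width, on every such target and for every linear readout. We find the exact orders of both errors, for random networks under a condition on the mass of the initialization. If the law of the initialization may be tailored to the target and the width, the loss is exactly one logarithmic factor in the width. For $p\ge2$ or $m=2$, suitable random networks lose only a constant factor.

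## 1. INTRODUCTION

Neural networks with a randomly drawn hidden layer have been studied as extreme learning machines (see [Huang et al., 2006]) and as random feature models (see [Rahimi and Recht, 2007]). Their training is a convex problem, and one would like to know how many additional neurons this convenience costs. The cost can be large in the worst case over a function class (see [Barron, 1993]) and in growing dimension (see [Yehudai and Shamir, 2019]). For a single smooth target in a fixed dimension, these results give no reason to expect any loss.

Our question comes from [Neufeld and Schmocker, 2023, Theorem 4.4]. There, the $r$-th moment of the error of a random network with $N$ neurons, measured in a weighted Sobolev space $W^{k,p}$, is shown to decay at the rate $N^{-(1-1/\min(2,p,r))}$. The exponent deteriorates for $p<2$ because the proof uses the Banach space type of $W^{k,p}$. In $L^2$-experiments, the same paper finds that about three random neurons replace a trained one. We therefore ask:

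*Does the cost of random initialization really change at $p=2$?*

For weights that decay like $\|u\|^{-m-\tau}$ and for $m\ge3$, it does. Define

$$s_{\rm ran}:=\frac1{m-1}\Big(\frac\tau p+\frac m2\Big),\qquad s_{\det}:=s_{\rm ran}+\frac{m-2}{m-1}\Big(\frac1{\min(2,p)}-\frac12\Big).\tag{1}$$

Under the assumptions of Sections 2 and 3, we prove the following exact orders for each individual non-zero target.

| Hidden layer | $p\ge2$ or $m=2$ | $p<2$ and $m\ge3$ |
|---|---|---|
| trained | $N^{-s_{\rm ran}}$ | $N^{-s_{\det}}$ |
| i.i.d., best possible law | $N^{-s_{\rm ran}}$ | $(N/\ln N)^{-s_{\det}}$ |
| i.i.d., diffuse law (e.g. Student's $t$) | $N^{-s_{\rm ran}}$ | $N^{-s_{\rm ran}}$ |

The exponent of random networks always exceeds $1/2$ and involves neither the type nor $r$. The type enters through the trained networks, which become faster below $p=2$.

The following heuristic explains the table. A network with $N$ directions can reproduce the target up to the radius $R=N^{1/(m-1)}$, where an artifact with unweighted $L^2$-norm of order one must appear. If the directions form a lattice, this artifact has height $R^{-1}$ and occupies a volume $R^2$. If they are random, it has height $R^{-m/2}$ and occupies a volume $R^m$. The first shape is cheaper precisely when $p<2$ and $m\ge3$.

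The main step is to show that no readout can concentrate the artifact of a random network. To this end, we construct a random functional that annihilates all sampled neurons and whose fluctuation exhibits square-root cancellation at every point.

Several tools are borrowed. Lower bounds from the Fourier support of ridge functions under a heavy-tailed weight were used in [Eldan and Shamir, 2016]. The unusually small $L^1$-error of lattices is known for half-space discrepancy (see [Beck and Chen, 1993] and [Chen and Travaglini, 2011]). Our upper bounds use the ridgelet representation (see [Candès, 1998] and [Sonoda and Murata, 2017]) and sparse grids (see [Smolyak, 1963]). The random readouts come from a transposed form of the multilevel Monte Carlo method in [Wasilkowski and Woźniakowski, 2007] and [Krieg, 2019].

**1.1. Outline.** Section 2 treats deterministic networks and Section 3 random networks. Section 4 collects auxiliary results, and Sections 5 and 6 contain the proofs.

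**1.2. Notation.** We write $\langle u\rangle:=1+\|u\|$, $p':=p/(p-1)$, and $\widehat f(\xi):=\int e^{-i\xi^\top u}f(u)\,du$. The space of real Schwartz functions is $\mathcal S(\mathbb R^m)$. We split vectors as $v=(v_1,v')\in\mathbb R\times\mathbb R^{m-1}$ and put
$$\ell_v(x):=v_1+x^\top v',\qquad x\in\mathbb R^{m-1}.$$
If $a_1\ne0$, we call $a'/a_1$ the *slope* of $a\in\mathbb R^m$.

The constants in $\lesssim$ and $\asymp$ may depend on $m,k,p,r$, the weight, the activation function, the target, and fixed auxiliary exponents. They never depend on $N$, and they depend on the initialization only where Assumption 3.1 is imposed. Outputs are scalar, since vector-valued targets can be treated componentwise.

## 2. DETERMINISTIC NEURAL NETWORKS

We fix $m\ge2$, $k\in\mathbb N_0$, and $p\in(1,\infty)$, and impose the following throughout.

**Assumption 2.1.** For some $\gamma\in\mathbb N_0$ and $\tau>\gamma p$:

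- (i) The activation function $\rho\in C^\infty(\mathbb R)$ satisfies $\rho^{(\gamma+1)}\in\mathcal S(\mathbb R)\setminus\{0\}$.
- (ii) The measurable weight $w$ satisfies $w(u)\asymp\langle u\rangle^{-m-\tau}$ on $\mathbb R^m$.

Condition (i) holds with $\gamma=0$ for the sigmoid function and $\tanh$, and with $\gamma=1$ for softplus, GELU, and SiLU. Condition (ii) holds for Student's $t$-density with $\tau$ degrees of freedom. The inequality $\tau>\gamma p$ is condition (8) of [Neufeld and Schmocker, 2023] for these weights.

Let $X$ be the weighted Sobolev space with norm
$$\|f\|_X:=\Big(\sum_{|\alpha|\le k}\int_{\mathbb R^m}|\partial_\alpha f|^pw\,du\Big)^{1/p}.$$
For $\theta=(a,b)\in\mathbb R^m\times\mathbb R$, the neuron $\rho_\theta(u):=\rho(a^\top u-b)$ belongs to $X$ and, by dominated convergence, depends continuously on $\theta$.

**Definition 2.2.** For $f\in X$ and a finite set $\Theta\subset\mathbb R^m\times\mathbb R$, let
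$$\mathcal E(f;\Theta):=\inf_{y\in\mathbb R^\Theta}\Big\|f-\sum_{\theta\in\Theta}y_\theta\rho_\theta\Big\|_X,\qquad E_N^{\det}(f):=\inf_{|\Theta|\le N}\mathcal E(f;\Theta).$$

The following result is the benchmark for Section 3. It is proved in Section 5.

**Theorem 2.3** (Trained Networks). *For every non-zero $f\in\mathcal S(\mathbb R^m)$, we have*
$$E_N^{\det}(f)\asymp N^{-s_{\det}}.$$
*If $p\le2$, then $\mathcal E(f;\Theta_N)\lesssim N^{-s_{\det}}$ for sets $\Theta_N$ of $N$ parameters that depend only on $N$, $m$, and $\gamma$.*

**Remark 2.4.** The closest earlier results are the following.

- (i) In weighted Sobolev spaces over $\mathbb R^m$, [Neufeld and Schmocker, 2024] and [Abdeljawad and Dittrich, 2024] prove upper bounds of order at best $N^{-1/2}$, for larger classes of targets.
- (ii) [Wang and Qu, 2019] show for standard activation functions that shallow networks represent no non-zero integrable function on the plane. The lower bound in Theorem 2.3 quantifies this obstruction.
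- (iii) [Maiorov, 2010] finds exact orders for ridge approximation on a ball. These are worst-case orders over Sobolev classes.

## 3. RANDOM NEURAL NETWORKS

Let $(A_n,B_n)_{n\in\mathbb N}$ be i.i.d. with law $\pi$ on $\mathbb R^m\times\mathbb R$. For fixed $r\in[1,\infty)$, we define
$$\mathcal E_N(f):=\mathcal E\big(f;\{(A_n,B_n):n\le N\}\big),\qquad E_N^\pi(f):=\mathbb E\big[\mathcal E_N(f)^r\big]^{1/r}.$$
The infimum in $\mathcal E_N(f)$ can be taken over rational readouts. Hence it is measurable, and the first nearly optimal readout in an enumeration of $\mathbb Q^N$ is measurable too. Thus $E_N^\pi(f)$ is the infimum of the Bochner norms $\mathbb E[\|f-\Phi_N\|_X^r]^{1/r}$ over random neural networks $\Phi_N$ with $N$ neurons in the sense of [Neufeld and Schmocker, 2023, Definition 3.2].

**3.1. Diffuse Initializations.** We use one condition for the lower bound and another for the upper bound.

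**Assumption 3.1.**

- (i) $A_1\neq0$ almost surely, and $A_1/\|A_1\|$ has a bounded density on the unit sphere.
- (ii) For some $\kappa\in(0,m]$ and $c_0,K_0>0$,
$$\pi(da,db)\ge c_0\|a\|^{\kappa-m}(1+\|a\|+|b|)^{-K_0}\,da\,db.$$

Part (i) holds for non-degenerate Gaussian weights and for weights that are uniform on a cube. The Student initialization $t_m(\nu)\otimes t_1(\nu)$ of [Neufeld and Schmocker, 2023] satisfies both parts with $\kappa=m$. The proofs of the next two theorems are given in Section 6.

**Theorem 3.2** (Diffuse Initializations). *Let $f\in\mathcal S(\mathbb R^m)$ be non-zero, and let $M\in\mathbb N_0$ be such that $\widehat f(\xi)=O(\|\xi\|^M)$ as $\xi\to0$.*

- *(i) Under Assumption 3.1 (i), for every $\delta>0$ there is some $c_\delta>0$ with*
$$\mathbb P\big[\mathcal E_N(f)\ge c_\delta N^{-s_{\rm ran}}\big]\ge1-\delta\qquad\text{for all }N\in\mathbb N.$$
- *(ii) Under Assumption 3.1 (ii), we have $E_N^\pi(f)\lesssim N^{-s}$ for every $s\in(0,s_{\rm ran}]$ with $\kappa s<m+M$.*

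*In particular, if Assumption 3.1 holds and $\kappa s_{\rm ran}<m+M$, then $E_N^\pi(f)\asymp N^{-s_{\rm ran}}$.*

One may always take $M=0$. Hence the last condition holds for all Schwartz functions if $\kappa$ is small. For the Student initialization, it holds for all Schwartz functions if $\tau<p(m-2)/2$, and otherwise for those with sufficiently many vanishing moments.

Inverting the rates gives the number of random neurons needed to replace a trained network.

**Corollary 3.3.** *In the setting of the last statement of Theorem 3.2, let $N^{\det}(\varepsilon)$ and $N^\pi(\varepsilon)$ be the least widths with $E_N^{\det}(f)\le\varepsilon$ and $E_N^\pi(f)\le\varepsilon$, respectively. Then, as $\varepsilon\to0$,*
$$N^\pi(\varepsilon)\asymp N^{\det}(\varepsilon)^{s_{\det}/s_{\rm ran}}.$$
*The exponent equals one if $p\ge2$ or $m=2$. Otherwise it equals $\frac{2(\tau+p+m-2)}{2\tau+mp}>1$, which tends to $2/p$ as $m\to\infty$.*

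**3.2. Optimal Initializations.** The sets $\Theta_N$ in Theorem 2.3 do not depend on the target, so the gain from training is not due to adaptivity. This suggests sampling from them. Doing so costs a logarithm, and no other law does better.

**Theorem 3.4** (Optimal Initializations). *Let $p<2$ and $m\ge3$. For every non-zero $f\in\mathcal S(\mathbb R^m)$ and $N\ge2$:*

- *(i) With the infimum taken over all laws on $\mathbb R^m\times\mathbb R$,*
$$\inf_\pi E_N^\pi(f)\asymp\Big(\frac N{\ln N}\Big)^{-s_{\det}}.$$
- *(ii) There is a law $\pi^*$ with full support, depending only on $m$ and $\gamma$, such that $E_N^{\pi^*}(f)\lesssim(N/\ln^3N)^{-s_{\det}}$.*

**Remark 3.5.** The proofs of all our lower bounds apply to every non-zero $f\in L^1(\mathbb R^m)\cap X$ and use only the $L^p$-part of the norm. They remain valid if the $n$-th neuron is replaced by $g_n(a_n^\top u)$, where the polynomially bounded Borel functions $g_n$ are chosen after seeing all weights. In particular, training the biases and the activation functions does not remove the gap.

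**Remark 3.6.** We place Theorems 3.2 and 3.4 among known results.

- (i) For the present targets and weights and the Student initialization, Theorem 3.2 (ii) always gives an exponent above $1/2$. The exponents in [Gonon et al., 2023] and [Neufeld and Schmocker, 2023] are at most $1/2$.
- (ii) Rates beyond Monte Carlo are known in Hilbert spaces (see [Bach, 2017]) and for powers of ReLU on bounded domains (see [Liu et al., 2025] and [He and Tian, 2026]). The $L^p$-bounds in the last work again contain the type exponent.
- (iii) [Li et al., 2026] obtain better upper bounds for trained than for random networks on "$L^p$-type" classes with $p<2$. That parameter describes the class of targets, whereas ours describes the error.
- (iv) A related dichotomy, in which i.i.d. points are optimal or lose a logarithm depending on the integrability exponents, occurs in the sampling of Sobolev functions (see [Krieg and Sonnleitner, 2024]).

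**Example 3.7.** The solution of the heat equation learned in [Neufeld and Schmocker, 2023, Section 5.1] is a Gaussian convolved with the indicator of a ball, and hence a Schwartz function. Take $m=10$, $\rho=\tanh$, the Student initialization, and a weight with $\tau=3$. For $p=2$, random and trained networks both have the order $N^{-13/18}$. For $p=5/4$, their orders are $N^{-37/45}$ and $N^{-49/45}$, respectively, while the type bound gives $N^{-1/5}$.

**3.3. Conclusion.** For $p\ge2$, suitable random initializations cost a constant factor in the width. For $p<2$ and $m\ge3$, diffuse initializations cost a power and the best ones cost a logarithm. These are statements about the approximation error in fixed dimension, and we do not track the dependence of the constants on $m$. The upper bounds do not cover ReLU, and we do not claim that the condition $\kappa s_{\rm ran}<m+M$ is sharp.

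## 4. PRELIMINARY RESULTS

We repeatedly use the inequality
$$\int_{[-3,3]^{m-1}}\langle\ell_v(x)\rangle^{-2}dx\lesssim\langle v\rangle^{-1},\qquad v\in\mathbb R^m.\tag{2}$$
If $|v_1|\ge6\sqrt m\|v'\|$, it follows from $|\ell_v(x)|\ge|v_1|/2$. Otherwise some coordinate of $v'$ has modulus $\gtrsim\|v\|$, and we integrate over the corresponding coordinate of $x$ first.

**4.1. Charts and Integral Representation.** Let
$$\mathcal B:=[-2,2]^{m-1}\times[1,3]\times[-1,1],$$
with points $\vartheta=(x,y,z)$. Fix $2m$ signed permutation matrices $O$ such that $Oe_1$ runs through $\pm e_1,\dots,\pm e_m$. For $Q=(O,j,l)$ with $j,l\in\mathbb Z$, put
$$\theta_Q(\vartheta):=\big(2^jy\,O(1,x),\ l+z\big),\qquad\langle Q\rangle:=1+2^j+|l|.$$
The Jacobian of $\theta_Q$ has modulus $2^{jm}y^{m-1}$. The interiors of the sets $\theta_Q(\mathcal B)$ cover $(\mathbb R^m\setminus\{0\})\times\mathbb R$ with bounded overlap.

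For smooth $g:\mathcal B\times\mathbb R\to\mathbb R$ and integers $K\ge2$, define
$$|g|_K:=\max_{|\beta|\le K}\sup_{\vartheta}\Big(\max_{n\le\gamma}|\partial_\beta\partial_t^ng(\vartheta,0)|+\max_{n\le K}\sup_t\langle t\rangle^K|\partial_\beta\partial_t^{\gamma+1+n}g(\vartheta,t)|\Big),$$
where $\partial_\beta$ acts on $\vartheta$. We call $g$ a *profile* if all these quantities are finite. Integration in $t$ gives
$$|\partial_\beta\partial_t^ng(\vartheta,t)|\lesssim|g|_K\langle t\rangle^{\gamma-n},\qquad n\le\gamma,\quad|\beta|\le K.\tag{3}$$

For $|\alpha|\le k$, let $g_{Q,\alpha}(\vartheta,t):=(2^jyO(1,x))^\alpha\rho^{(|\alpha|)}(yt-z-l)$. Then
$$\partial_\alpha\rho_{\theta_Q(\vartheta)}(u)=g_{Q,\alpha}(\vartheta,\ell_v(x)),\qquad v:=2^jO^\top u.\tag{4}$$
Since $\langle t\rangle\lesssim\langle l\rangle\langle yt-z-l\rangle$, Assumption 2.1 (i) shows that $g_{Q,\alpha}$ is a profile and that each $|g_{Q,\alpha}|_K$ grows at most polynomially in $\langle Q\rangle$.

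**Lemma 4.1.** *Let $f\in\mathcal S(\mathbb R^m)$ with $\widehat f(\xi)=O(\|\xi\|^M)$. Then there are $c_Q\in C_c^\infty(\operatorname{int}\mathcal B)$ with*
$$\|c_Q\|_{C^K}\lesssim2^{j(m+M)}\langle Q\rangle^{-K}\qquad\text{for every }K\in\mathbb N,\tag{5}$$
*such that $f=\sum_Qf_Q$, where $f_Q:=\int_{\mathcal B}c_Q(\vartheta)\rho_{\theta_Q(\vartheta)}\,d\vartheta$. This identity holds pointwise and may be differentiated under the sum and the integral.*

*Proof.* On $(0,\infty)$, the Fourier transform of $\rho$ is the smooth function $\widehat\rho(\zeta)=(i\zeta)^{-\gamma-1}\widehat{\rho^{(\gamma+1)}}(\zeta)$. It does not vanish identically, because $\rho^{(\gamma+1)}$ is real and non-zero. Choose $\psi\in C_c^\infty((0,\infty);\mathbb C)$ with $\int\psi(\zeta)\widehat\rho(\zeta)\zeta^{-m}d\zeta=(2\pi)^{-m}$, and put
$$c(a,b):=\int\widehat f(\zeta a)e^{i\zeta b}\psi(\zeta)\,d\zeta.$$
Integration by parts in $\zeta$ yields, for all $\alpha,n,K$,
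$$|\partial_a^\alpha\partial_b^nc(a,b)|\lesssim\|a\|^{\max(M-|\alpha|,0)}\langle a\rangle^{-K}\langle b\rangle^{-K}.$$
Moreover, Fourier inversion gives
$$\iint c(a,b)\rho(a^\top u-b)\,db\,da=\iint\widehat f(\zeta a)e^{i\zeta a^\top u}\psi(\zeta)\widehat\rho(\zeta)\,d\zeta\,da=f(u).$$

Take a smooth partition of unity $(\chi_Q)$ subordinate to the above cover and compatible with the maps $a\mapsto2a$ and $b\mapsto b+1$. Then $c_Q:=2^{jm}y^{m-1}(\chi_Q\operatorname{Re}c)\circ\theta_Q$ satisfies (5) by the chain rule. The remaining claims follow by dominated convergence. ∎

**4.2. Integration against the Weight.**

**Lemma 4.2.** *Let $0\le\sigma_1<\tau<\sigma_2$ and $n>0$. Suppose that a measurable function $e\ge0$ satisfies*
$$T^{-m}\int_{\|v\|\le T}e(v)\,dv\lesssim(\langle T\rangle/n)^\sigma\qquad\text{for all }T>0\text{ and }\sigma\in\{\sigma_1,\sigma_2\}.$$
*Then $\int e(2^jO^\top u)w(u)\,du\lesssim(\langle Q\rangle/n)^\tau$ for every $Q=(O,j,l)$.*

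*Proof.* Splitting $\mathbb R^m$ into the unit ball and dyadic shells bounds the integral by a multiple of
$$\sum_{i\ge0}2^{-i\tau}\min_{\sigma\in\{\sigma_1,\sigma_2\}}(2^i\langle Q\rangle/n)^\sigma.$$
The terms decay geometrically on both sides of $2^i=n/\langle Q\rangle$. ∎

## 5. PROOFS OF RESULTS IN SECTION 2

**5.1. The Upper Bound in Theorem 2.3.** For a compactly supported function $F$ on $\mathbb R^d$, define the lattice rule
$$\mathcal L_nF:=n^{-d}\sum_{\lambda\in\mathbb Z^d}F(\lambda/n)\quad\text{for real }n\ge1,\qquad\mathcal L_nF:=0\quad\text{for }0<n<1.$$
The next lemma expresses that the error of this rule is concentrated on a small set of inputs.

**Lemma 5.1.** *Let $\gamma=0$ and $\sigma>0$. There is some $K$ with the following property. Let $g(x,t)$ be a profile that does not depend on $(y,z)$ and vanishes for $x$ outside a compact subset of $(-2,2)^{m-1}$. Put*
$$e_n(v):=\int g(x,\ell_v(x))\,dx-\mathcal L_n\big[g(\cdot,\ell_v(\cdot))\big].$$
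*Then, for all $n,T>0$,*
$$T^{-m}\int_{\|v\|\le T}|e_n(v)|^p\,dv\lesssim|g|_K^p\,n^{-(m-2+p)}(\langle T\rangle/n)^\sigma.$$

*Proof.* The proof uses finitely many derivatives, so we take $K$ large and normalize $|g|_K=1$. For $n<1$, the claim follows from $|e_n|\lesssim1$. Let $n\ge1$.

Along every line parallel to a coordinate axis, $x\mapsto g(x,\ell_v(x))$ has total variation $\lesssim1$, because $|\nabla_xg|\lesssim1$ and $|\partial_tg|\lesssim\langle t\rangle^{-2}$. Replacing the integral by a sum, one coordinate at a time, gives
$$\sup_v|e_n(v)|\lesssim n^{-1}.\tag{6}$$

Next, let $J(v,\eta):=\int g(x,\ell_v(x))e^{-i\eta^\top x}dx$. We claim that for $\|\eta\|\ge1$,
$$T^{-m}\int_{\|v\|\le T}|J(v,\eta)|\,dv\lesssim\|\eta\|^{1-m-\sigma}\langle T\rangle^\sigma.\tag{7}$$
For $T\le1$, this follows by integration by parts in $x$. For $T>1$, let $G(\eta,\zeta)$ be the Fourier transform of the Schwartz function $\partial_tg$. Fourier inversion in $t$ gives
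$$J(v,\eta)=J(0,\eta)+\frac1{2\pi i}\int_{\mathbb R}\frac{G(\eta-\zeta v',\zeta)e^{i\zeta v_1}-G(\eta,\zeta)}{\zeta}\,d\zeta.$$
Put $\zeta_0:=\|\eta\|/(2T)$. For $\|v\|\le T$, each of the following contributions is $\lesssim\|\eta\|^{1-m-\sigma}$.

- The term $J(0,\eta)$, by integration by parts.
- The integral over $|\zeta|\le\zeta_0$. Here $\|\zeta v'\|\le\|\eta\|/2$, so the integrand is $\lesssim T\|\eta\|^{-m-\sigma}$ by the mean value theorem.
- The integral of $G(\eta,\zeta)/\zeta$ over $|\zeta|>\zeta_0$. It equals $\int_{\zeta_0}^\infty(G(\eta,\zeta)-G(\eta,-\zeta))\zeta^{-1}d\zeta$, whose integrand is a Schwartz function.

In the remaining term, we integrate over $v'$ first and obtain
$$T^{-m}\int_{\|v\|\le T}\int_{|\zeta|>\zeta_0}\frac{|G(\eta-\zeta v',\zeta)|}{|\zeta|}\,d\zeta\,dv\lesssim T^{1-m}\int_{\zeta_0}^\infty\zeta^{-m-\sigma}d\zeta\lesssim\|\eta\|^{1-m-\sigma}T^\sigma.$$
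This proves (7).

By Poisson summation, $e_n(v)=-\sum_{\lambda\in\mathbb Z^{m-1}\setminus\{0\}}J(v,2\pi n\lambda)$. Hence (7) implies
$$T^{-m}\int_{\|v\|\le T}|e_n(v)|\,dv\lesssim n^{1-m}(\langle T\rangle/n)^\sigma.$$
Multiplying by the $(p-1)$-th power of (6) completes the proof. ∎

*Proof of the upper bound in Theorem 2.3.* Let $p\le2$, so that $(m-1)s_{\det}=(m-2+p+\tau)/p$. The $\gamma$-th forward difference of $\rho$ with step one satisfies Assumption 2.1 (i) with $\gamma=0$, and each of its neurons is a combination of $\gamma+1$ neurons of $\rho$. Thus we may assume $\gamma=0$.

Let $\Delta_i:=\mathcal L_{2^i}-\mathcal L_{2^{i-1}}$, $i\ge0$, act on the variables $(y,z)$. For smooth $F$ supported in $[1,3]\times[-1,1]$, Poisson summation gives
$$\sum_{i\ge0}\Delta_iF=\int F,\qquad|\Delta_iF|\lesssim2^{-iD}\|F\|_{C^D}\quad\text{for every integer }D\ge3.$$
Apply Lemma 4.1 with $M=0$. For $R>0$, put $R_Q:=R(1+|j|+|l|)^{-3}$ and
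$$\varphi_Q:=\sum_{i\ge0}\mathcal L_{8^{-i}R_Q}\Delta_i\big[c_Q\rho_{\theta_Q}\big],$$
where the outer rule acts on $x$. Only terms with $8^{-i}R_Q\ge1$ occur. Hence $\varphi_Q$ is a network with
$$\lesssim\sum_i(8^{-i}R_Q)^{m-1}4^i\lesssim R_Q^{m-1}$$
neurons. Their parameters are the images under $\theta_Q$ of lattice points in $\mathcal B$.

By (4), the function $\partial_\alpha(f_Q-\varphi_Q)$ is the sum over $i\ge0$ of the errors $e_{8^{-i}R_Q}(2^jO^\top\cdot)$ belonging to the profiles $g_i:=\Delta_i[c_Qg_{Q,\alpha}]$. By (5), these satisfy $|g_i|_K\lesssim2^{-iD}2^{jm}\langle Q\rangle^{-D}$ for every $D$. Lemma 5.1 with $\sigma\in\{\tau/2,2\tau\}$ and Lemma 4.2 give
$$\|f_Q-\varphi_Q\|_X\lesssim2^{jm}\langle Q\rangle^{\tau/p-D}\sum_{i\ge0}2^{-iD}(8^{-i}R_Q)^{-(m-1)s_{\det}}.$$

For large $D$, the sum of these bounds over $Q$ is $\lesssim R^{-(m-1)s_{\det}}$. The total number of neurons is at most $C_{m,\gamma}R^{m-1}$. We choose $R$ with $C_{m,\gamma}R^{m-1}=N$ and add unused parameters to obtain $\Theta_N$.

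For $p>2$, we have $s_{\det}=s_{\rm ran}$ and $E_N^{\det}\le E_N^\pi$. We apply Theorem 3.2 (ii), whose proof does not use Theorem 2.3, to the density proportional to $\|a\|^{\kappa-m}(1+\|a\|+|b|)^{-m-2}$ with $\kappa$ small. ∎

**5.2. The Lower Bound in Theorem 2.3.** Let $f\in L^1(\mathbb R^m)\cap X$ be non-zero. We use only the $L^p$-part of the norm, which is rotation invariant up to constants. Hence we may assume that $\widehat f$ is non-zero at some positive multiple of $e_1$.

By continuity, there are $\omega_0\in\mathbb R$ and non-zero functions $\psi_0\in C_c^\infty((0,\infty))$ and $\phi\in C_c^\infty((-1,1)^{m-1})$, with values in $[0,1]$, such that
$$\operatorname{Re}\big(e^{i\omega_0}\widehat f(\zeta(1,x))\big)\gtrsim1\qquad\text{on }\operatorname{supp}\psi_0\times\operatorname{supp}\phi.$$
For $\Xi\in C^\infty(\mathbb R^{m-1})$, define
$$h_\Xi(u):=\iint\psi_0(\zeta)\phi(x)\Xi(x)e^{-i\zeta\ell_u(x)}dx\,d\zeta=\int\phi(x)\Xi(x)\widehat{\psi_0}(\ell_u(x))\,dx.\tag{8}$$
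This is the Fourier transform of the test function $\xi\mapsto\xi_1^{1-m}\psi_0(\xi_1)(\phi\Xi)(\xi'/\xi_1)$, and
$$\int fh_\Xi\,du=\iint\psi_0(\zeta)\phi(x)\Xi(x)\widehat f(\zeta(1,x))\,dx\,d\zeta.\tag{9}$$

Suppose that $a_1=0$ or that $\Xi$ vanishes at the slope of $a$. Then $\widehat{h_\Xi}$ vanishes on $\mathbb Ra$, so the image of the measure $h_\Xi\,du$ under $u\mapsto a^\top u$ is zero. Thus $\int g(a^\top u)h_\Xi(u)\,du=0$ for every polynomially bounded Borel function $g$.

Consequently, if $\Xi$ vanishes at all slopes of the weights in $\Theta$, Hölder's inequality gives
$$\Big|\int fh_\Xi\,du\Big|\lesssim\mathcal E(f;\Theta)\,\|h_\Xi\|_*,\qquad\|h\|_*:=\big\|\langle\cdot\rangle^{(m+\tau)/p}h\big\|_{L^{p'}(\mathbb R^m)}.\tag{10}$$

**Lemma 5.2.** *There are $\Gamma\ge1$ and $c_1>0$ with the following property. Let $H\in\mathbb N$, let $S:=\Gamma H^{1/(m-1)}$, and let $Z\subset\mathbb R^{m-1}$ have at most $H$ points. Then there is a smooth $\Xi_0:\mathbb R^{m-1}\to[0,1]$ that vanishes on $Z+[-1/S,1/S]^{m-1}$ and satisfies*
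$$|\partial_\alpha\Xi_0|\lesssim S^{|\alpha|}\ \text{ for all }\alpha,\qquad\Big|\int fh_{\Xi_0}du\Big|\ge c_1,\qquad\|h_{\Xi_0}\|_*\lesssim H^{s_{\det}}.$$

*Proof.* Convolve the indicator of the complement of $Z+[-2/S,2/S]^{m-1}$ with a standard mollifier of radius $1/S$. The result $\Xi_0$ has the stated zeros and derivative bounds. It equals one outside a set of measure at most $(6/\Gamma)^{m-1}$. For large $\Gamma$, we get $\int\phi\Xi_0\ge\frac12\int\phi$, and (9) gives $c_1$.

Write $h:=h_{\Xi_0}$. Plancherel's theorem and the derivative bounds yield the first of the following inequalities, and (8) and (2) yield the second:
$$\big\|\langle\cdot/S\rangle^Kh\big\|_{L^2}\lesssim1\quad\text{for every }K,\qquad|h(u)|\lesssim\langle u\rangle^{-1}.$$

If $p\le2$, put $\sigma:=p'(m+\tau)/p-(p'-2)=p'(m-1)s_{\det}>0$. Then
$$\|h\|_*^{p'}\lesssim\int|h(u)|^2\langle u\rangle^\sigma du\lesssim S^\sigma.$$
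If $p>2$, let $1/t:=1/2-1/p$. For large $K$, Hölder's inequality gives
$$\|h\|_*\lesssim\big\|\langle\cdot\rangle^{(m+\tau)/p}\langle\cdot/S\rangle^{-K}\big\|_{L^t}\lesssim S^{\tau/p+m/2}.$$
In both cases, $\|h\|_*\lesssim S^{(m-1)s_{\det}}\lesssim H^{s_{\det}}$. ∎

The lower bound in Theorem 2.3 follows from (10) and Lemma 5.2, with $H=N$ and with $Z$ the set of slopes of the weights in $\Theta$. ∎

## 6. PROOFS OF RESULTS IN SECTION 3

In Section 6.1, we construct readouts for uniformly distributed points in $\mathcal B$. Each block of points corrects the smooth part of the error left by the preceding block. Section 6.2 sums this construction over the charts. Section 6.3 proves a lower bound for arbitrary laws, from which Section 6.4 derives the remaining statements.

**6.1. Random Quadrature.** In this subsection, $\mathcal B$ carries the uniform probability measure, with norms $\|\cdot\|_q$. Fix an integer $L_0>\tau/p$. For a profile $g$, write $F_v(\vartheta):=g(\vartheta,\ell_v(x))$.

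**Lemma 6.1.** *There are $K\in\mathbb N$ and integral operators $P_n$, $n\ge1$, on $\mathcal B$ whose kernels are symmetric and satisfy*
$$\|P_n(\vartheta,\cdot)\|_\infty\lesssim n^{m-1},\qquad\|P_n(\vartheta,\cdot)\|_2\lesssim n^{(m-1)/2}.\tag{11}$$
*Moreover, for all profiles $g$, all $v\in\mathbb R^m$, and $L\in\{\gamma,L_0\}$,*
$$\|F_v-P_nF_v\|_\infty+n^{1/2}\|F_v-P_nF_v\|_2\lesssim|g|_K(\langle v\rangle/n)^L.\tag{12}$$

*Proof.* Put $D:=3L_0+4$. Divide a $d$-dimensional cube into $\lfloor n\rfloor^d$ congruent cubes, and let $\Pi_n$ be the orthogonal projection onto the piecewise polynomials of degree less than $D$. For $n<1$, put $\Pi_n:=0$. The kernel of $\Pi_n$ is $\lesssim n^d$ and vanishes unless both arguments lie in the same cube. The Bramble–Hilbert lemma (see [Brenner and Scott, 2008, Chapter 4]) gives
$$\|F-\Pi_nF\|_q\lesssim n^{-L}\|F\|_{W^{L,q}},\qquad L=0,\dots,D,\quad q\in\{1,\infty\}.\tag{13}$$

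With superscripts indicating the variables, define
$$P_n:=\sum_{i\ge0}\Pi^x_{8^{-i}n}\otimes\big(\Pi^{y,z}_{2^i}-\Pi^{y,z}_{2^{i-1}}\big).$$
For fixed $\vartheta$, the kernel of the $i$-th term is $\lesssim(8^{-i}n)^{m-1}4^i$, and the measure of its support is at most a constant times the reciprocal of this number. Summation over $i$ gives (11).

Take $K$ large and normalize $|g|_K=1$. Consider a derivative of $F_v$ of order $n_0\le L+1$ in $x$ and of order at most $D$ in $(y,z)$. It is bounded by a sum of terms
$$\|v'\|^{n_1}\big|\partial_\beta\partial_t^{n_1}g(\vartheta,\ell_v(x))\big|,\qquad n_1\le n_0.$$
For $n_1\le\gamma$, such a term is $\lesssim\langle v\rangle^\gamma$ by (3). For $n_1>\gamma$, it is $\lesssim\langle v\rangle^{n_1}\langle\ell_v(x)\rangle^{-2}$. Hence the derivative is $\lesssim\langle v\rangle^L$ in $L^\infty$ if $n_0\le L$, and by (2) it is $\lesssim\langle v\rangle^L$ in $L^1$ if $n_0\le L+1$.

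Now apply (13) in both groups of variables to
$$F_v-P_nF_v=\sum_{i\ge0}\big(\mathrm{Id}-\Pi^x_{8^{-i}n}\big)\otimes\big(\Pi^{y,z}_{2^i}-\Pi^{y,z}_{2^{i-1}}\big)F_v.$$
Since $\sum_i8^{i(L+1)}2^{-iD}<\infty$, the $L^\infty$-norm is $\lesssim(\langle v\rangle/n)^L$ and the $L^1$-norm is $\lesssim n^{-1}(\langle v\rangle/n)^L$. The $L^2$-norm is at most their geometric mean. ∎

**Proposition 6.2.** *Let $q\in[2,\infty)$, $N\in\mathbb N_0$, and $R:=(N+1)^{1/(m-1)}$. Let $c:\mathcal B\to\mathbb R$ be bounded and Borel, and let $\vartheta_1,\dots,\vartheta_N$ be independent and uniform on $\mathcal B$. Then there are random variables $W_1,\dots,W_N$ such that, for all profiles $g$, all $v\in\mathbb R^m$, and $L\in\{\gamma,L_0\}$,*
$$\Big\|\int_{\mathcal B}cF_v-\sum_{n=1}^NW_nF_v(\vartheta_n)\Big\|_{L^q(\mathbb P)}\lesssim\|c\|_\infty|g|_K\,R^{-m/2}(\langle v\rangle/R)^L.$$

*Proof.* Normalize $\|c\|_\infty=|g|_K=1$, and let $\Gamma_0$ be a large integer to be fixed below. If $N<2\Gamma_0$, take $W_n=0$ and use (3).

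Otherwise, let $I\ge0$ be the largest integer with $2\Gamma_02^{I(m-1)}\le N$, so that $2^I\asymp R$. For $i=0,\dots,I$, put $n_i:=2^{I-i}$ and choose disjoint blocks $\mathcal N_i\subset\{1,\dots,N\}$ of sizes $N_i:=\Gamma_0n_i^{m-1}$. Starting with $c^{(0)}:=c$, define
$$Z_i(G):=\int_{\mathcal B}c^{(i)}G-\frac1{N_i}\sum_{n\in\mathcal N_i}c^{(i)}(\vartheta_n)G(\vartheta_n),\qquad c^{(i+1)}(\vartheta):=Z_i\big(P_{n_i}(\vartheta,\cdot)\big).$$
Set $W_n:=c^{(i)}(\vartheta_n)/N_i$ for $n\in\mathcal N_i$, and $W_n:=0$ for unused indices. By symmetry of the kernel, $Z_i(P_{n_i}F_v)=\int c^{(i+1)}F_v$. Telescoping gives
$$\int cF_v-\sum_nW_nF_v(\vartheta_n)=\sum_{i=0}^IZ_i(F_v-P_{n_i}F_v)+\int c^{(I+1)}F_v.\tag{14}$$

For i.i.d. random variables $Y_n$, the inequality of [Rosenthal, 1970] gives
$$\mathbb E\Big|\frac1N\sum_{n\le N}(Y_n-\mathbb EY_n)\Big|^q\le C_q\Big(\big(N^{-1}\mathbb EY_1^2\big)^{q/2}+N^{1-q}\,\mathbb E|Y_1|^q\Big).$$
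The function $c^{(i)}$ is independent of the $i$-th block. Let $\sigma_i:=\sup_\vartheta\|c^{(i)}(\vartheta)\|_{L^q(\mathbb P)}$. We apply Rosenthal's inequality conditionally on the earlier blocks, followed by Minkowski's inequality in $L^{q/2}(\mathbb P)$. For deterministic $G$, this yields
$$\|Z_i(G)\|_{L^q(\mathbb P)}\lesssim\sigma_i\big(N_i^{-1/2}\|G\|_2+N_i^{1/q-1}\|G\|_q\big)\lesssim\sigma_i\big(N_i^{-1/2}\|G\|_2+N_i^{-1}\|G\|_\infty\big),\tag{15}$$
where we used $\|G\|_q\le\|G\|_2^{2/q}\|G\|_\infty^{1-2/q}$.

By (11) and (15), $\sigma_{i+1}\le C\Gamma_0^{-1/2}\sigma_i$ with $C$ independent of $\Gamma_0$. We fix $\Gamma_0$ so large that $\sigma_i\le2^{-i(m/2+L_0+1)}$. Since $m-1\ge m/2$, the estimates (12) and (15) bound the $i$-th summand in (14) by a multiple of
$$\sigma_in_i^{-m/2-L}\langle v\rangle^L\le2^{-i}\,2^{-I(m/2+L)}\langle v\rangle^L.$$
The last term in (14) has norm at most $\sigma_{I+1}\|F_v\|_\infty\lesssim2^{-I(m/2+L)}\langle v\rangle^L$. Summation proves the claim. ∎

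**6.2. Proof of Theorem 3.2 (ii).** Let $U_Q$ be the image under $\theta_Q$ of the uniform law on $\mathcal B$. Its density is $\asymp2^{-jm}$ on $\theta_Q(\mathcal B)$. By Assumption 3.1 (ii) and bounded overlap,
$$\pi\ge\sum_Q\pi_QU_Q,\qquad\pi_Q:=c_2\,2^{j\kappa}\langle Q\rangle^{-K_0},$$
for some $c_2>0$.

As $E_N^\pi(f)$ depends only on $\pi$, we may generate each parameter in two steps. With probability $\pi_Q$, it receives the label $Q$ and is drawn from $U_Q$. With the remaining probability, it is drawn from the normalized remainder of $\pi$ and is left unused. The number $N_Q$ of labels $Q$ is binomial with parameters $(N,\pi_Q)$.

Condition on the labels and let $q:=\max(2,p,r)$. Apply Proposition 6.2 to $\operatorname{vol}(\mathcal B)c_Q$ and the points with label $Q$, and call the resulting network $\Phi_Q$. The readouts do not depend on $g$ or $v$, so by (4) the estimate applies to all derivatives up to order $k$ at all inputs.

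Minkowski's integral inequality, Lemma 4.2 with $(\sigma_1,\sigma_2)=(\gamma p,L_0p)$, and (5) give, for every $D$,
$$\mathbb E\big[\|f_Q-\Phi_Q\|_X^q\,\big|\,\text{labels}\big]^{1/q}\lesssim2^{j(m+M)}\langle Q\rangle^{-D}(N_Q+1)^{-s_{\rm ran}}.$$

For every $n\in\mathbb N$, the binomial formula shows that $\mathbb E\prod_{i=1}^n(N_Q+i)^{-1}\le(N\pi_Q)^{-n}$. Together with Jensen's inequality, this implies $\mathbb E[(N_Q+1)^{-sq}]\lesssim(N\pi_Q)^{-sq}$. Since $s\le s_{\rm ran}$, we conclude that
$$E_N^\pi(f)\le\sum_Q\mathbb E\big[\|f_Q-\Phi_Q\|_X^q\big]^{1/q}\lesssim N^{-s}\sum_Q2^{j(m+M-\kappa s)}\langle Q\rangle^{K_0s-D}.$$
The series converges for large $D$, because $\kappa s<m+M$. ∎

**6.3. A Lower Bound for Arbitrary Laws.** We use the coordinates and notation of Section 5.2. Let $\pi$ be any law and $R:=N^{1/(m-1)}$. For $\lambda\in\mathbb Z^{m-1}$, define
$$C_\lambda:=R^{-1}\big(\lambda+(-1,1)^{m-1}\big),\qquad\mu_\lambda:=2N\,\pi\big(\{(a,b):a_1\ne0,\ a'/a_1\in C_\lambda\}\big).$$
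Each point lies in at most $2^{m-1}$ of these cubes, so
$$\sum_\lambda\mu_\lambda\le2^mN.\tag{16}$$

Cubes with large $\mu_\lambda$ will be removed deterministically. Every other cube is empty with a probability that we can bound from below, and we divide its contribution by this probability.

**Proposition 6.3.** *Let $\Lambda\ge0$, $\delta\in(0,1)$, and $H\in\mathbb N$ with $\Gamma^{m-1}H\le N$. Suppose that $\mu_\lambda>\Lambda$ for at most $H$ indices. Then, with probability at least $1-\delta-Ce^\Lambda N^{-1/2}$,*
$$\mathcal E_N(f)\ge\frac{c}{H^{s_{\det}}+\delta^{-1}e^\Lambda N^{s_{\rm ran}}}.$$
*The constants $c,C>0$ do not depend on $\pi,N,H,\Lambda$, or $\delta$.*

*Proof. Step 1: The random functional.* Apply Lemma 5.2 to the centers of the cubes with $\mu_\lambda>\Lambda$. Since $S\le R$, the function $\Xi_0$ vanishes on these cubes. Choose $\chi\in C_c^\infty((-1,1)^{m-1})$ with $\sum_\lambda\chi(\cdot-\lambda)=1$, and let $h_\lambda$ be the function (8) belonging to $\chi(R\,\cdot-\lambda)\Xi_0$.

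We sum only over indices with $h_\lambda\ne0$. They satisfy $\mu_\lambda\le\Lambda$ and $\lambda/R\in[-2,2]^{m-1}$, so there are $\lesssim N$ of them.

Let $N'$ be an independent Poisson variable with mean $2N$. The slopes of $A_1,\dots,A_{N'}$ form a Poisson process. Put
$$Y_\lambda:=e^{\mu_\lambda}\,\mathbb 1_{\{\text{none of these slopes lies in }C_\lambda\}},\qquad\Xi:=\sum_\lambda Y_\lambda\,\chi(R\,\cdot-\lambda)\,\Xi_0.$$
On the event $\{N'\ge N\}$, the function $\Xi$ vanishes at the slopes of $A_1,\dots,A_N$. Moreover,
$$h_\Xi=h_{\Xi_0}+\widetilde h,\qquad\widetilde h:=\sum_\lambda(Y_\lambda-1)h_\lambda.$$

The variables $Y_\lambda-1$ are centered and bounded by $e^\Lambda$. Within each of the $2^{m-1}$ residue classes modulo $2\mathbb Z^{m-1}$ they are independent, because the corresponding cubes are disjoint. Hoeffding's inequality, applied to each class, therefore gives
$$\Big\|\sum_\lambda(Y_\lambda-1)z_\lambda\Big\|_{L^q(\mathbb P)}\lesssim e^\Lambda\Big(\sum_\lambda|z_\lambda|^2\Big)^{1/2}\tag{17}$$
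for all $z_\lambda\in\mathbb C$ and every fixed $q\in[1,\infty)$.

*Step 2: The square function.* The functions $\phi_\lambda(x):=\chi(x)(\phi\Xi_0)((\lambda+x)/R)$ are supported in $(-1,1)^{m-1}$. Since $S\le R$, their derivatives of each order are uniformly bounded. A substitution in (8) gives
$$h_\lambda(u)=R^{1-m}\int\psi_0(\zeta)\,\widehat{\phi_\lambda}(\zeta u'/R)\,e^{-i\zeta\ell_u(\lambda/R)}d\zeta.$$
On the support of $\psi_0$, the variable $\zeta$ is bounded away from zero. Hence integration by parts in $\zeta$ yields, for every $K$,
$$|h_\lambda(u)|\lesssim R^{1-m}\langle u'/R\rangle^{-K}\langle\ell_u(\lambda/R)\rangle^{-K}.\tag{18}$$

Comparing a sum with an integral and using (2), we have
$$R^{1-m}\sum_\lambda\langle\ell_u(\lambda/R)\rangle^{-2}\lesssim\langle u'/R\rangle^2\int_{[-3,3]^{m-1}}\langle\ell_u(x)\rangle^{-2}dx\lesssim\langle u'/R\rangle^2\langle u\rangle^{-1}.$$
Also, $\langle u/R\rangle\lesssim\langle u'/R\rangle\langle\ell_u(\lambda/R)\rangle$. Together with (18), these bounds give, for every $K$,
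$$\Big(\sum_\lambda|h_\lambda(u)|^2\Big)^{1/2}\lesssim R^{(1-m)/2}\langle u\rangle^{-1/2}\langle u/R\rangle^{-K}.\tag{19}$$

*Step 3: Conclusion.* By Fubini's theorem, (17) with $q=p'$, and (19) with $K$ large,
$$\mathbb E\big[\|\widetilde h\|_*^{p'}\big]^{1/p'}\lesssim e^\Lambda R^{\frac{1-m}2}R^{\frac{m+\tau}p-\frac12+\frac m{p'}}=e^\Lambda R^{\frac m2+\frac\tau p}=e^\Lambda N^{s_{\rm ran}}.$$
Furthermore, (18) gives $|\int fh_\lambda|\lesssim N^{-1}$, so (17) implies $\mathbb E|\int f\widetilde h|\lesssim e^\Lambda N^{-1/2}$. Chebyshev's inequality gives $\mathbb P[N'<N]\le2/N$.

By Markov's inequality, outside an event of probability at most $\delta+Ce^\Lambda N^{-1/2}$, we thus have
$$N'\ge N,\qquad\Big|\int fh_\Xi\,du\Big|\ge\frac{c_1}2,\qquad\|h_\Xi\|_*\lesssim H^{s_{\det}}+\delta^{-1}e^\Lambda N^{s_{\rm ran}}.$$
The claim follows from (10). ∎

**6.4. Proof of Theorem 3.2 (i) and Theorem 3.4.**

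*Proof of Theorem 3.2 (i).* Under Assumption 3.1 (i), the slope of $A_1$ has a bounded density. Since $C_\lambda$ has volume $2^{m-1}/N$, all $\mu_\lambda$ are bounded by a constant $\Lambda$ independent of $N$. Proposition 6.3, with $H=1$ and $\delta/2$ in place of $\delta$, proves the claim for large $N$. The remaining values of $N$ follow because $\mathcal E_N(f)$ is non-increasing in $N$. ∎

*Proof of Theorem 3.4.* It suffices to consider large $N$, since $0<E_N^{\det}(f)\le E_N^\pi(f)\le\|f\|_X$.

For the lower bound in (i), put
$$\epsilon:=\frac{s_{\det}-s_{\rm ran}}2\in(0,1/4),\qquad\Lambda:=\epsilon\ln N,\qquad H:=\lceil2^mN/\Lambda\rceil.$$
By (16), Proposition 6.3 applies to every law once $N$ exceeds a threshold that does not depend on the law. We have $e^\Lambda N^{-1/2}\to0$ and
$$e^\Lambda N^{s_{\rm ran}}=N^{s_{\det}-\epsilon}\lesssim H^{s_{\det}}.$$
With $\delta=1/4$, it follows that $\mathcal E_N(f)\gtrsim(N/\ln N)^{-s_{\det}}$ with probability at least $1/2$.

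For the upper bounds, suppose that $\pi$ gives mass at least $\mu$ to each point of $\Theta_n$. The sample contains $\Theta_n$ except with probability at most $ne^{-N\mu}$. Hence Theorem 2.3 gives
$$E_N^\pi(f)\lesssim n^{-s_{\det}}+\big(ne^{-N\mu}\big)^{1/r}.\tag{20}$$

For (i), take the uniform law on $\Theta_n$ with $n:=\lfloor N/((1+rs_{\det})\ln N)\rfloor$. Then the second term in (20) is at most $N^{-s_{\det}}$.

For (ii), take
$$\pi^*:=\frac12\,t_m(1)\otimes t_1(1)+\frac12\sum_{i\ge1}\frac{\operatorname{Unif}(\Theta_{2^i})}{i(i+1)}.$$
Let $n=2^i$ be the largest power of two not exceeding $c_3N/\ln^3N$. Then we may take $\mu=(2i(i+1)n)^{-1}$, and $N\mu\ge(1+rs_{\det})\ln N$ if $c_3>0$ is small. The claim follows from (20). ∎
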